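# A Short Proof of the A Posteriori Error Estimates for the Value Function Criterion in Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito, Jin and Takeuchi proved three a posteriori error estimates for a parameter choice rule based on the value function of the Tikhonov functional. The estimates concern quadratic data fitting with quadratic, convex and $\ell^1$ penalties. They require source conditions and, for $\ell^1$, injectivity on finitely supported sequences. We derive all three from one comparison inequality, proved by completing a square. No regularized solution for exact data, filter function or interpolation inequality is needed. As in the original proofs, the criterion must be no larger at the chosen parameter than at a reference parameter determined by the noise level. An example shows that local minimality alone is not enough. We also give a short proof that the associated fixed point iteration, whenever it is well defined, does not increase the criterion.

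**keywords:** Tikhonov regularization, value function, balancing principle, a posteriori error estimate, Bregman distance

## 1 Introduction

Let $K$ be a bounded linear operator from a real Banach space $X$ to a real Hilbert space $Y$. We wish to recover an element $x^\dagger\in X$ from the equation

$$Kx=y^\delta,$$

whose right hand side is known to satisfy $\|y^\delta-Kx^\dagger\|\le\delta$, with $\delta>0$. Given a proper penalty $\psi:X\to[0,\infty]$ and a parameter $\eta>0$, Tikhonov's method approximates $x^\dagger$ by a minimizer $x_\eta^\delta$ of

$$\mathcal J_\eta(x)=\phi(x,y^\delta)+\eta\psi(x),\qquad \phi(x,y^\delta)=\tfrac12\|Kx-y^\delta\|^2 .$$

To select $\eta$ without knowing $\delta$, Ito, Jin and Takeuchi [9] fix $\gamma>0$ and minimize

$$\Phi_\gamma(\eta)=c_\gamma\frac{F(\eta)^{1+\gamma}}{\eta},\qquad F(\eta)=\inf_x\mathcal J_\eta(x),\qquad c_\gamma=\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}} .$$

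Their main justification of this rule is an a posteriori error estimate. It comes in three versions [9, Theorems 3.5–3.7], for $\psi=\frac12\|\cdot\|^2$, for convex $\psi$, and for $\psi=\|\cdot\|_{\ell^1}$.

All three proofs split the error at the regularized solution for exact data. The quadratic case then uses filter functions, the interpolation inequality and a bound on the propagated noise. The other two use an optimality condition for this auxiliary solution and the approximate triangle inequality for Bregman distances of B. Jin and Lorenz [11]. The later proofs for this criterion that we know of, for nonlinear problems [8] and for several penalties [10], keep the splitting.

For other rules a more direct method is available. Burger and Osher [3] compare $x_\eta^\delta$ with $x^\dagger$ itself, and Q. Jin [13, inequality (2.3)] uses this comparison to obtain a posteriori estimates for the Hanke–Raus rule. For a quadratic penalty and $x^\dagger\in\operatorname{range}(K^*K)^\mu$, however, the usual proofs of this type stop at $\mu=\frac12$; see the discussion in [1]. Grasmair [4] reaches higher exponents by passing to a dual functional. The quadratic estimate of [9] covers $0<\mu\le1$.

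In this paper we observe that the direct comparison still works if only a part of the error is removed from $x_\eta^\delta$, provided that $K$ maps this part and the remainder to orthogonal vectors. Removing the component that belongs to the small spectral values of $K^*K$ gives the quadratic estimate for every $\mu>0$. We have not found this step in the literature. Removing the whole error gives the convex estimate, and there the argument reduces to that of [3, 13], which we neither shorten nor claim as new. The $\ell^1$ estimate follows by an argument of Grasmair, Haltmeier and Scherzer [5, 6], which we include in full. Thus one elementary lemma replaces the splitting and all the tools attached to it.

Section 2 contains the lemma. Section 3 proves the three estimates and examines the hypothesis on the parameter. Section 4, which is independent of the rest, treats the descent property of the algorithm of [9].

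**Notation** We denote the selected parameter by $\eta^*>0$. As in [9], we assume that $\mathcal J_{\eta^*}$ has a minimizer and that $F>0$. In Sections 2 and 3, $x=x_{\eta^*}^\delta$ is any such minimizer, and

$$e=x-x^\dagger,\qquad \delta_*=\|Kx-y^\delta\|,\qquad m=\max\{\delta,\delta_*\}.$$

## 2 A comparison inequality

The image of the error is controlled by the triangle inequality:

$$\|Ke\|\le\delta_*+\delta\le 2m. \tag{1}$$

The penalty is controlled by the following lemma.

**Lemma 2.1.** *If $e=u+v$ and $\langle Ku,Kv\rangle=0$, then*

$$\psi(x)\le\psi(x-u)+\frac{\delta^2}{2\eta^*}.$$

*Proof.* Put $n=y^\delta-Kx^\dagger$. Since $\mathcal J_{\eta^*}(x)\le\mathcal J_{\eta^*}(x-u)$,

$$2\eta^*[\psi(x)-\psi(x-u)]\le\|Kv-n\|^2-\|Ku+Kv-n\|^2=\|n\|^2-\|Ku-n\|^2\le\delta^2.\qquad\square$$

Both (1) and the lemma hold for every $\eta^*>0$. The criterion enters only through a comparison with one reference parameter $\tau>0$:

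$$\Phi_\gamma(\eta^*)\le\Phi_\gamma(\tau),\qquad\text{that is,}\qquad \frac1{\eta^*}\le\frac{F(\tau)^{1+\gamma}}{F(\eta^*)^{1+\gamma}}\,\frac1\tau . \tag{2}$$

This holds whenever $\eta^*$ minimizes $\Phi_\gamma$ over a set containing $\tau$. It is exactly the property of $\eta^*$ used in the proofs of [9], with the same values of $\tau$ as below.

## 3 A posteriori error estimates

### 3.1 The three estimates

Each theorem first gives a bound valid for every $\eta^*>0$. Inserting (2) then gives the corresponding estimate of [9]. We begin with the quadratic penalty [9, Theorem 3.5].

**Theorem 3.1.** *Let $X$ be a Hilbert space and $\psi=\frac12\|\cdot\|^2$. Suppose that $x^\dagger=(K^*K)^\mu w$ with $\|w\|\le\rho$, where $\mu,\rho>0$. Then*

$$\|x-x^\dagger\|\le4\rho^{\frac1{1+2\mu}}m^{\frac{2\mu}{1+2\mu}}+\frac{\delta}{\sqrt{\eta^*}} .$$

*In particular, if (2) holds with $\tau=\delta^{\frac2{1+2\mu}}$, then*

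$$\|x-x^\dagger\|\le\left(4\rho^{\frac1{1+2\mu}}+\frac{F(\delta^{\frac2{1+2\mu}})^{\frac{1+\gamma}2}}{F(\eta^*)^{\frac{1+\gamma}2}}\right)\max\{\delta,\delta_*\}^{\frac{2\mu}{1+2\mu}} . \tag{3}$$

*Proof.* For $s>0$, let $P$ be the spectral projection of $K^*K$ for $[0,s]$, and put $u=Pe$ and $v=e-Pe$. Since $P$ commutes with $K^*K$, we have $\langle Ku,Kv\rangle=0$. The definition of $P$ and (1) give

$$\|Px^\dagger\|\le\rho s^\mu,\qquad \sqrt s\,\|v\|\le\|Kv\|\le\|Ke\|\le2m .$$

As $x-u=Px^\dagger+(I-P)x$, Lemma 2.1 reads $\|Px\|^2\le\|Px^\dagger\|^2+\delta^2/\eta^*$. Hence

$$\|e\|\le\|Px\|+\|Px^\dagger\|+\|v\|\le2\rho s^\mu+\frac{\delta}{\sqrt{\eta^*}}+\frac{2m}{\sqrt s}.$$

The choice $s=(m/\rho)^{\frac2{1+2\mu}}$ gives the first bound. The second follows from (2), because $\delta/\sqrt\tau=\delta^{\frac{2\mu}{1+2\mu}}\le m^{\frac{2\mu}{1+2\mu}}$. $\square$

For a convex penalty [9, Theorem 3.6], the error is measured by the Bregman distance

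$$D_\xi(x,x^\dagger)=\psi(x)-\psi(x^\dagger)-\langle\xi,x-x^\dagger\rangle,\qquad \xi\in\partial\psi(x^\dagger).$$

**Theorem 3.2.** *Let $\psi$ be convex, and suppose that $\xi=K^*w\in\partial\psi(x^\dagger)$ for some $w\in Y$. Then*

$$D_\xi(x,x^\dagger)\le2\|w\|m+\frac{\delta^2}{2\eta^*}.$$

*In particular, if (2) holds with $\tau=\delta$, then*

$$D_\xi(x,x^\dagger)\le\left(2\|w\|+\frac12\,\frac{F(\delta)^{1+\gamma}}{F(\eta^*)^{1+\gamma}}\right)\max\{\delta,\delta_*\}. \tag{4}$$

*Proof.* Lemma 2.1 with $u=e$ and $v=0$ gives $\psi(x)-\psi(x^\dagger)\le\delta^2/(2\eta^*)$. By (1), $-\langle\xi,e\rangle=-\langle w,Ke\rangle\le2\|w\|m$. Adding these proves the first bound, and (2) together with $\delta\le m$ gives the second. $\square$

The constant $\max\{10\|w\|,\frac12\}$ of [9] is thereby reduced to $\max\{2\|w\|,\frac12\}$.

The last estimate concerns sparsity [9, Theorem 3.7]. It is stated there in the $\ell^2$ norm, which is dominated by the $\ell^1$ norm used here.

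**Theorem 3.3.** *Let $X=\ell^2$ and $\psi=\|\cdot\|_{\ell^1}$. Suppose that $\xi=K^*w\in\partial\psi(x^\dagger)$ for some $w\in Y$, and that $K$ is injective on the finitely supported sequences. Then there is a constant $C$, depending only on $K$ and $w$, such that*

$$\|x-x^\dagger\|_{\ell^1}\le C\left(m+\frac{\delta^2}{\eta^*}\right).$$

*In particular, if (2) holds with $\tau=\delta$, then*

$$\|x-x^\dagger\|_{\ell^1}\le C\left(1+\frac{F(\delta)^{1+\gamma}}{F(\eta^*)^{1+\gamma}}\right)\max\{\delta,\delta_*\}. \tag{5}$$

*Proof.* Varying one coordinate in the subgradient inequality shows that $|\xi_j|\le1$ and $\xi_jx_j^\dagger=|x_j^\dagger|$ for all $j$. Thus $S=\{j:|\xi_j|>\frac12\}$ contains the support of $x^\dagger$, and $S$ is finite because $\xi\in\ell^2$. Write $e=e'+e''$, with $e'$ supported in $S$ and $e''$ supported outside $S$. Then

$$D_\xi(x,x^\dagger)=\sum_j(|x_j|-\xi_jx_j)\ge\tfrac12\|e''\|_{\ell^1}.$$

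The sequences supported in $S$ form a finite dimensional space on which $K$ is injective. Hence there is a constant $c$, depending only on $K$ and $S$, with

$$\|e'\|_{\ell^1}\le c\|Ke'\|\le c\|Ke\|+c\|K\|\,\|e''\|_{\ell^1}.$$

By (1), it follows that

$$\|e\|_{\ell^1}\le2cm+2(1+c\|K\|)\,D_\xi(x,x^\dagger).$$

Both assertions now follow from Theorem 3.2. $\square$

### 3.2 The hypothesis on the parameter

The rule is described in [9] as taking a local minimizer of $\Phi_\gamma$ on a closed interval, whereas the proofs there use (2). In [8] it is formulated as a global minimization over an interval.

**Remark 3.1.** Without (2), the first bound in each theorem still gives (3)–(5), with $\tau/\eta^*$ in place of $F(\tau)^{1+\gamma}/F(\eta^*)^{1+\gamma}$. This quotient may therefore be replaced by $1$ if $\eta^*\ge\tau$, and by $\tau/a$ if $\eta^*$ is any point of an interval $[a,b]\subset(0,\infty)$.

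For constants independent of the interval, such as those of [9], local minimality cannot replace (2).

**Proposition 3.1.** *Let $X=\ell^2$, $Y=\ell^2\times\mathbb R$, $Kz=((z_j/j)_{j\ge1},0)$, $x^\dagger=0$ and $\psi=\frac1p\|\cdot\|_{\ell^p}^p$ with $p\in\{1,2\}$. For any fixed $\gamma,\delta>0$, there are data of noise level $\delta$ and corresponding local minimizers $\eta^*$ of $\Phi_\gamma$ for which $\|x-x^\dagger\|$ and $D_0(x,x^\dagger)$ are arbitrarily large, while $\delta_*$ and $\sup_{\tau>0}F(\tau)/F(\eta^*)$ remain bounded.*

Here $K$ is injective, and all the source conditions hold with $w=0$.

*Proof.* Choose $\varepsilon\in(0,1)$ with $2^{1+\gamma}\varepsilon^\gamma<4^{-1-\gamma}$, and put $\lambda=\delta/\sqrt{1+2\varepsilon}$. Let $b_j$ be the $j$th unit vector and take $y^\delta=\lambda(b_j,\sqrt{2\varepsilon})$, so that $\|y^\delta\|=\delta$. The minimizer of $\mathcal J_\eta$ is a multiple of $b_j$. Writing it as $\lambda j\alpha\,b_j$, we find

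$$F(\eta)=\lambda^2f(\lambda^{p-2}j^p\eta),\qquad f(t)=\varepsilon+\min_{\alpha\in\mathbb R}\left\{\tfrac12(\alpha-1)^2+\tfrac tp|\alpha|^p\right\}.$$

The function $f$ is continuous and independent of $j$, with $\varepsilon\le f(t)\le\varepsilon+t$ and $f(1)\ge\frac14$. Thus $g(t)=f(t)^{1+\gamma}/t$ tends to infinity as $t\to0^+$, and $g(\varepsilon)<g(1)$. So $g$ attains its minimum over $(0,1]$ at some $t^*\in(0,1)$, and $\eta^*=\lambda^{2-p}j^{-p}t^*$ is a local minimizer of $\Phi_\gamma$.

The corresponding coefficient is $\alpha=1-t^*$ for $p=1$ and $\alpha=1/(1+t^*)$ for $p=2$. In both cases $\|x\|=\lambda j\alpha$ and $D_0(x,0)=\psi(x)$ tend to infinity with $j$. On the other hand, $\lambda^2\varepsilon\le F(\eta)\le\mathcal J_\eta(0)=\delta^2/2$ for all $\eta$ and $j$. This bounds the quotients $F(\tau)/F(\eta^*)$ and gives $\delta_*\le\delta$. $\square$

## 4 The fixed point algorithm

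In this section $\phi$ may be any nonnegative data fitting functional. The algorithm of [9] starts from $\eta_0>0$ and iterates

$$x_{k+1}\in\arg\min_z\mathcal J_{\eta_k}(z),\qquad \eta_{k+1}=\frac{\phi(x_{k+1},y^\delta)}{\gamma\,\psi(x_{k+1})}.$$

We call it well defined if these minimizers exist and $\phi$ and $\psi$ are positive and finite at each of them. Let $\Psi_\gamma(\eta_k)=\phi(x_{k+1},y^\delta)^\gamma\psi(x_{k+1})$ denote the value of Regińska's criterion, with which $\Phi_\gamma$ is compared in [9].

The proof of descent in [9, Theorem 4.2] uses the monotonicity of the iterates, a sign-preservation lemma and integration of $\Phi_\gamma'$. These can be avoided by reading the iteration as an alternating minimization. Such a viewpoint appears in [12] for the augmented Tikhonov functional and, as majorization–minimization, in [2] for several penalties.

**Theorem 4.1.** *If the iteration is well defined, then for every $k$*

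$$\Phi_\gamma(\eta_{k+1})\le\Psi_\gamma(\eta_k)\le\Phi_\gamma(\eta_k),$$

*and the second inequality is strict unless $\eta_{k+1}=\eta_k$. In particular, both criteria are nonincreasing along the iteration.*

*Proof.* Put $a=\phi(x_{k+1},y^\delta)$, $b=\psi(x_{k+1})$ and $G(\eta)=c_\gamma(a+\eta b)^{1+\gamma}/\eta$. By the definition of $F$, we have $\Phi_\gamma\le G$, with equality at $\eta_k$. The derivative $G'(\eta)$ has the sign of $\gamma\eta b-a$. So the unique minimizer of $G$ is $\eta_{k+1}$, and substitution gives $G(\eta_{k+1})=a^\gamma b$. Therefore

$$\Phi_\gamma(\eta_{k+1})\le G(\eta_{k+1})=\Psi_\gamma(\eta_k)\le G(\eta_k)=\Phi_\gamma(\eta_k).\qquad\square$$

**Remark 4.1.** The inequality $\Psi_\gamma\le\Phi_\gamma$ is the one established in the proof of [9, Theorem 3.1], whose printed statement has it reversed. Descent for $\Psi_\gamma$ is stated in [9, Remark 4.3] under additional smoothness of $F$. No smoothness is needed here.

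## 5 Conclusions

The three a posteriori estimates of [9] follow from comparing the Tikhonov minimizer with the element obtained by removing all or part of its error. The proofs use no hypotheses beyond those of the original arguments. The criterion enters only through inequality (2), which cannot be replaced by local minimality if the constants are to be independent of the search interval. Like the original estimates, ours contain a quotient of values of $F$, and we do not claim that this quotient stays bounded as $\delta\to0$.
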